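# The Exact Limit of T-Sketching under an Unknown Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the Gaussian random tensors used by Qi and Yu, the T-sketch of a real $m\times n\times p$ tensor does not involve the Fourier transform. One may therefore try to replace the tail energy in their error bound by the least tail energy over all unitary transforms. We determine when this is possible. Let $r$ be the target rank, and let the sketch sizes satisfy $r<k<n$ and $r<l<m$. A relative error bound with a finite factor exists at every confidence level if and only if $p<(k-r+1)(l-r+1)$. The impossibility holds for all random test tensors and all reconstruction maps. The best factor for the expected squared error, uniformly in $m$ and $n$, tends to one if and only if $r/k+r/l+p/(kl)$ tends to zero. For $p\le kl$, it is at least $1+\frac1{1200}\left(\frac{p-1}{kl}\right)^{3/2}$. The running time and the rank of the reconstruction are not restricted.

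## 1 Introduction

Let $\mathcal A\in\mathbb R^{m\times n\times p}$ be a tensor to be approximated, and let $r\ge1$ be a target rank. The T-sketching method of Qi and Yu [19] reads $\mathcal A$ once and keeps
$$\mathcal Y=\mathcal A*\mathcal B,\qquad \mathcal W=\mathcal C*\mathcal A, \tag{1.1}$$
where $*$ is the T-product, and $\mathcal B\in\mathbb R^{n\times k\times p}$ and $\mathcal C\in\mathbb R^{l\times m\times p}$ are random test tensors. For Gaussian random tensors and $r+1<k<l-1$, Theorem 5.6 of [19] states that its output satisfies
$$\mathbb E\|\mathcal A-\hat{\mathcal A}\|^2\le(1+f(k,l))(1+f(r,k))\,\tau_{r+1}^2(\mathcal A),\qquad f(s,t)=\frac{s}{t-s-1}. \tag{1.2}$$
Here $\|\cdot\|$ is the Frobenius norm, and the tail energy $\tau_{r+1}(\mathcal A)$ is the distance from $\mathcal A$ to the tensors of tubal rank at most $r$. The factor does not depend on $p$.

A Gaussian random tensor has a standard normal first frontal slice, and its other slices vanish. The frontal slices of (1.1) are then simply $A^{(i)}B$ and $CA^{(i)}$ for two Gaussian matrices $B$ and $C$. From them one can form the sketch of $\mathcal A$ in any transformed domain. The tail energy, on the other hand, depends strongly on the transform. Let $\tau_*(\mathcal A)$ be its least value over all unitary transforms along the third dimension. Three questions arise.

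1. Can $\tau_{r+1}(\mathcal A)$ be replaced by $\tau_*(\mathcal A)$ at the price of a finite factor?
2. How close to one can this factor be?
3. Would other test tensors help?

Assume that $r<k<n$ and $r<l<m$, and put
$$p_0=(k-r+1)(l-r+1).$$
The first question has an exact answer. Consider the bound $\|\mathcal A-\hat{\mathcal A}\|\le K\tau_*(\mathcal A)$.

- If $p<p_0$, it can be achieved for each $\mathcal A$ with any prescribed probability $1-\delta<1$. The factor $K$ depends only on $r,k,l,\delta$ (Theorem 4.4).
- If $p=p_0$, its worst-case probability is bounded away from one, whatever $K$ is (Theorem 3.4).
- If $p>p_0$, its probability can be made arbitrarily small. This is so even if only transforms near the Fourier transform compete (Theorem 3.2).

For the second question, let $\Gamma$ be the best factor in $\mathbb E\|\mathcal A-\hat{\mathcal A}\|^2\le\Gamma\tau_*^2(\mathcal A)$ that is valid for all $m$ and $n$. Put $\eta=r/k+r/l+p/(kl)$. Theorems 5.2 and 6.3 give, with positive absolute constants $c_0,c_1,c_2$,
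$$1+c_1\left(\frac rk+\frac rl+\Big(\frac p{kl}\Big)^{3/2}\right)\le\Gamma\le1+c_2\eta^{1/5}\qquad\text{when }\eta\le c_0. \tag{1.3}$$
They also show that $\Gamma\to1$ exactly when $\eta\to0$. For $k=l$ and small $\varepsilon$, a factor $1+\varepsilon$ requires $k$ to be at least of order $r/\varepsilon+\sqrt p/\varepsilon^{1/3}$.

Our lower bounds allow arbitrary test tensors, while our upper bounds use those of [19]. Hence other test tensors improve neither the threshold $p_0$ nor the condition $\eta\to0$.

These results concern the information contained in the sketch. Our reconstructions solve nonconvex problems, and we do not claim that they are efficient. The factor $K$ is not explicit. The exponents in (1.3) do not match, and we leave the exact order of $\Gamma-1$ open.

Section 2 contains definitions and quoted results. Sections 3 and 4 treat the two sides of the threshold. Sections 5 and 6 prove the two bounds in (1.3).

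### 1.1 Related Works

**Transformed T-SVD.** The T-product and T-SVD [14] were extended to other transforms in [12, 20]. An Eckart–Young theorem for unitary transforms is proved in [13]. Newman and Keegan [17] minimize the low rank error over orthogonal transforms, with access to the whole tensor. Our $\tau_*$ is the unitary version of their objective.

**Tensor Sketching.** Gaussian random tensors come from [22], and the method of [19] extends the matrix method of [21]. Ma, Stöger and Zhu [16] treat noisy sketches. The closest work is by Cheng, Yu, Cai and Qi [5], who sketch in a general transformed domain. Their transform is given before the reconstruction, and their data-dependent choice is computed from an SVD of the unfolded tensor. We know of no published error bound relative to the best transform when only the sketch is available.

**Lower Bounds for Matrices.** Clarkson and Woodruff [6] prove space lower bounds for streaming low rank approximation. Epperly and Webber [10] find minimax optimal embeddings for sketch-and-solve and the randomized SVD. The terms $r/k$ and $r/l$ in (1.3) are of this familiar matrix type. The term containing $p$ is caused by the unknown transform.

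**Matrix Families.** Recovery in a linear family from generic matrix-vector products is studied in [18]. Amsel et al. [2] approximate from a linear family of dimension $q$ with $\tilde O(\sqrt q)$ adaptive products and a small additive error. They observe that $\sqrt q$ is necessary, since a family may fill a whole block. Theorem 3.2 combines this observation with a reduction to tensors. Using one test matrix for a whole family of matrices is studied in [15].

**Techniques.** The degeneration in Proposition 4.1 is the standard one from the theory of generic initial ideals [9, Section 15.9]. The tensor power step in Proposition 6.1 follows the rank argument for nearly orthogonal vectors in [1].

### 1.2 Notations

The frontal slices of $\mathcal A$ are $A^{(1)},\dots,A^{(p)}$. For $\mu\in\mathbb C^p$, we write $A(\mu)=\sum_i\mu_iA^{(i)}$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_2$ the spectral norm. For a matrix $X$, let $\tau_j^2(X)=\sum_{i\ge j}\sigma_i^2(X)$. A Gaussian matrix or vector has independent real standard normal entries. The letter $c$ denotes a positive absolute constant which may change from line to line. Throughout, $1\le r<k<n$ and $r<l<m$.

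## 2 Transforms and Sketching Schemes

**Definition 2.1 (Least Tail Energy).** Let $M\in\mathbb C^{q\times p}$ satisfy $M^HM=I$, and let its rows be $\mu_1^\top,\dots,\mu_q^\top$. Define
$$\tau_j^2(\mathcal A;M)=\sum_{i=1}^q\tau_j^2(A(\mu_i)),\qquad \tau_*(\mathcal A)=\min_{M\in\mathbb C^{p\times p}\ \text{unitary}}\tau_{r+1}(\mathcal A;M).$$

For the normalized Fourier matrix, $\tau_j(\mathcal A;M)$ is the tail energy of [19]. Given matrices $Z_1,\dots,Z_q$, let $\mathrm{syn}_M(Z_1,\dots,Z_q)$ be the tensor whose $i$th frontal slice is $\mathrm{Re}\sum_j\overline{M_{ji}}Z_j$. Since $M^H$ is a contraction,
$$\|\mathcal A-\mathrm{syn}_M(Z_1,\dots,Z_q)\|^2\le\sum_j\|A(\mu_j)-Z_j\|^2. \tag{2.1}$$

**Definition 2.2 (Scheme).** A *scheme* consists of a distribution of real test tensors $(\mathcal B,\mathcal C)$, not depending on $\mathcal A$, and a measurable, possibly randomized map from $(\mathcal B,\mathcal C,\mathcal Y,\mathcal W)$ to a tensor $\hat{\mathcal A}$. It is a *Gaussian scheme* if $\mathcal B$ and $\mathcal C$ are independent Gaussian random tensors.

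A Gaussian scheme knows $B$, $C$, and the matrices $A(\mu)B$ and $CA(\mu)$ for all $\mu$. We will use the following known results.

**(F1)** [21, Theorem 4.3]. Let $X$ be real, and let $B$ and $C$ be independent Gaussian matrices with $k$ columns and $l$ rows, respectively. Let $Q$ be an orthonormal basis of the range of $XB$, and put $\hat X=Q(CQ)^\dagger CX$. If $t+1<k<l-1$, then
$$\mathbb E\|X-\hat X\|^2\le(1+f(k,l))(1+f(t,k))\tau_{t+1}^2(X).$$

**(F2)** [7]. A real matrix $Y$ with at least $\rho$ columns has $\rho$ columns such that the orthogonal projector $P$ onto their span satisfies $\|Y-PY\|^2\le(\rho+1)\tau_{\rho+1}^2(Y)$.

**(F3)** [4], [11, Section 10]. An $L$-Lipschitz function of a Gaussian matrix has variance at most $L^2$. It exceeds its mean by $Lx$ with probability at most $e^{-x^2/2}$. If $G$ is Gaussian with $k$ columns, then $\mathbb E\|JG\|_2\le\|J\|+\sqrt k\,\|J\|_2$.

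**(F4)** [3, Theorem 10.4]. A connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point.

**(F5)** [8, Chapters 3, 6 and 7]. From a semialgebraic family of nonempty sets one can choose a point as a semialgebraic function of the parameters. If $\Phi(z,s)$ is a semialgebraic map with $s\in\mathbb R$, then there is an integer $N$ with the following property. For every $z$, the domain of $\Phi(z,\cdot)$ is a union of at most $N$ points and open intervals, and each coordinate of $\Phi(z,\cdot)$ is $C^1$ and monotone on each of these intervals.

We also need a compactness principle. Let $z$ range over a compact metric space. Suppose that the random variables $\xi_z$ depend continuously on $z$, and that each of them is almost surely positive. Then
$$\lim_{x\downarrow0}\ \sup_z\ \mathbb P\{\xi_z\le x\}=0. \tag{2.2}$$
Otherwise there would be $z_i\to z$ and $x_i\to0$ with $\mathbb P\{\xi_{z_i}\le x_i\}$ bounded away from zero, contrary to dominated convergence.

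## 3 Tensors That Cannot Be Recovered

Let $\varphi_0,\dots,\varphi_{p-1}$ be the real orthonormal Fourier basis of $\mathbb R^p$. Here $\varphi_0$ is constant, and $\varphi_{2j-1},\varphi_{2j}$ are the cosine and sine of frequency $j$. If $p$ is even, the last vector is the alternating one.

Let $X,E_1,\dots,E_{p-1}\in\mathbb R^{m\times n}$, where each $E_j$ has rank at most $r$. For $\theta>0$, define $\mathcal A_\theta$ by
$$A_\theta(\varphi_0)=X,\qquad A_\theta(\varphi_j)=\theta E_j\quad(1\le j<p). \tag{3.1}$$
A small change of the transform can then cancel any combination of the $E_j$ in $X$.

**Proposition 3.1.** *Let $\bar B$ and $\bar C$ be the sums of the frontal slices of $\mathcal B$ and $\mathcal C$. The sketch of $\mathcal A_\theta$ depends on $X$ only through $X\bar B$ and $\bar CX$. Moreover, $\tau_*(\mathcal A_\theta)\le\|X\|$, and for all real $x_1,\dots,x_{p-1}$,*
$$\limsup_{\theta\to\infty}\tau_*(\mathcal A_\theta)\le\tau_{r+1}\Big(X-\sum_jx_jE_j\Big).$$

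**Proof.** The matrix $X$ contributes $X/\sqrt p$ to every frontal slice of $\mathcal A_\theta$. It therefore contributes $X\bar B/\sqrt p$ and $\bar CX/\sqrt p$ to every slice of $\mathcal Y$ and $\mathcal W$. The transform with rows $\varphi_j^\top$ gives $\tau_*(\mathcal A_\theta)\le\|X\|$.

Put $w=\sum_jx_j\varphi_j$ and $R=\exp((\varphi_0w^\top-w\varphi_0^\top)/\theta)$. This matrix is orthogonal, and
$$R\varphi_0=\varphi_0-w/\theta+O(\theta^{-2}),\qquad R\varphi_j=\varphi_j+x_j\varphi_0/\theta+O(\theta^{-2}).$$
As $\|\mathcal A_\theta\|=O(\theta)$, we obtain
$$A_\theta(R\varphi_0)=X-\sum_jx_jE_j+O(\theta^{-1}),\qquad A_\theta(R\varphi_j)=\theta E_j+O(\theta^{-1}). \tag{3.2}$$
The transform with rows $(R\varphi_j)^\top$ proves the claim. ∎

Any output $\hat{\mathcal A}$ gives an estimate $\hat X=\hat A(\varphi_0)$ with $\|X-\hat X\|\le\|\mathcal A_\theta-\hat{\mathcal A}\|$.

In the rest of this section, $X$ and the $E_j$ vanish outside the leading $(l+1)\times(k+1)$ block, and we identify them with this block. There are unit vectors $u_0\in\mathbb R^{l+1}$ and $v_0\in\mathbb R^{k+1}$, depending only on the test tensors, such that $\bar Cu_0=0$ and $v_0^\top\bar B=0$ after padding with zeros. Adding a multiple of $u_0v_0^\top$ to $X$ does not change the sketch. Put
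$$\Omega_0=\{(i,j):r<i\le l+1,\ r<j\le k+1\},\qquad|\Omega_0|=p_0.$$

**Theorem 3.2.** *Suppose that $p>p_0$. For every scheme and every $K<\infty$,*
$$\inf_{\mathcal A}\ \mathbb P\{\|\mathcal A-\hat{\mathcal A}\|\le K\tau_*(\mathcal A)\}=0.$$
*This remains true if $\tau_*$ is replaced by the infimum of $\tau_{r+1}(\mathcal A;M)$ over the unitary $M$ in any fixed neighbourhood of the normalized Fourier matrix.*

**Proof.** List the cells of $\Omega_0$ so that consecutive cells share a row or a column. Let $E_1,\dots,E_{p_0}$ be the corresponding matrix units, and let the other $E_j$ be zero. Let $X$ be Gaussian.

Almost surely the leading $r\times r$ block $X_{11}$ is invertible. Replacing the block on $\Omega_0$ by $X_{21}X_{11}^{-1}X_{12}$ gives a matrix of rank $r$. By Proposition 3.1, $\tau_*(\mathcal A_\theta)\to0$ almost surely.

The variable $u_0^\top Xv_0$ is standard normal and independent of the test tensors and the sketch. Thus $\mathbb P\{\|X-\hat X\|\le\gamma\}\le\gamma$ for every $\gamma>0$. The probability of success, averaged over $X$, is at most
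$$\gamma+\mathbb P\{K\tau_*(\mathcal A_\theta)>\gamma\}.$$
Let $\theta\to\infty$ and then $\gamma\to0$.

For the last statement, apply $R$ to the rows of the Fourier matrix. These are $\varphi_0$, the vectors $(\varphi_{2j-1}\pm\mathrm i\varphi_{2j})/\sqrt2$, and $\varphi_{p-1}$ if $p$ is even. By our ordering, $E_{2j-1}\pm\mathrm iE_{2j}$ has rank at most one. By (3.2), the resulting transform has tail energy $O(\theta^{-1})$. It tends to the Fourier matrix, so the same argument applies. ∎

When $p=p_0$, we have one matrix unit fewer. We then use an ambiguity between two matrices. Put
$$\Omega=\big(\Omega_0\setminus\{(r+1,r+2),(r+2,r+1)\}\big)\cup\{(r,r)\},\qquad|\Omega|=p_0-1.$$
Let $\mathbb H$ be the set of real $(l+1)\times(k+1)$ matrices which agree outside $\Omega$ with a real matrix of rank at most $r$.

**Proposition 3.3.** *There are a random matrix $X_0\in\mathbb H$ and a number $\gamma>0$ with the following property. Let $u$ and $v$ be uniform unit vectors, independent of each other and of $X_0$. Every possibly randomized estimate $\hat X_0$ based on*
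$$O=\big(u,\ v,\ X_0-(u^\top X_0v)uv^\top\big)$$
*satisfies $\mathbb P\{\|X_0-\hat X_0\|>\gamma\}\ge\gamma$.*

**Proof.** Suppose that the leading block of order $r-1$ of $X$ is invertible; it is empty if $r=1$. Let $S=(s_{ij})$ be its $3\times3$ Schur complement in the leading block of order $r+2$. Put
$$\chi(X)=s_{12}s_{23}s_{31}-s_{21}s_{32}s_{13}.$$

We claim that $X\in\mathbb H$ if these six entries are nonzero and $\chi(X)=0$. The diagonal cells of $S$ belong to $\Omega$, so we may change $X$ in these cells to get
$$s_{11}=s_{12}s_{31}/s_{32},\qquad s_{22}=s_{21}s_{32}/s_{31},\qquad s_{33}=s_{23}s_{31}/s_{21}.$$
Then $S$ has rank one and $s_{11}\ne0$. Hence the leading block $X_{11}$ of order $r$ is invertible, and the leading block of order $r+2$ has rank $r$. Replacing the block on $\Omega_0$ by $X_{21}X_{11}^{-1}X_{12}$ leaves that larger block unchanged and gives a matrix of rank $r$. This proves the claim.

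Now take
$$Z=\mathrm{diag}(I_{r-1},Z_0,0),\qquad Z_0=\begin{pmatrix}0&0&-1\\1&0&0\\0&1&0\end{pmatrix},$$
and let $u$ and $v$ be the indicator vectors of $\{r,r+1,r+2\}$. Then
$$\chi(Z+suv^\top)=s^3-(s+1)^2(s-1)=1+s-s^2.$$
There are two simple real zeros, and none of the six entries vanishes at them. These properties persist under small perturbations. So, for a nonempty open set of triples $(Z,u,v)$, the line $Z+\mathbb Ruv^\top$ meets $\mathbb H$ at least twice.

Let $N=(k+1)(l+1)$. The matrices of rank at most $r$ form a set of dimension $N-p_0$, so the semialgebraic set $\mathbb H$ has dimension at most $N-1$. Its $(N-1)$-dimensional Hausdorff measure is therefore $\sigma$-finite. It is nonzero, because a projection of $\mathbb H$ onto a hyperplane has interior points. Let the law of $X_0$ be a probability measure equivalent to it.

If no $\gamma$ had the stated property, we could fix the auxiliary randomness and obtain functions of $O$ converging in probability to $X_0$. Then $X_0$ would almost surely be a function of $O$. For almost every $(u,v)$, the orthogonal projection along $uv^\top$ would be injective on $\mathbb H$ outside a Hausdorff null set. That set has a Lebesgue null projection. Hence almost every line parallel to $uv^\top$ would meet $\mathbb H$ at most once, a contradiction. ∎

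**Theorem 3.4.** *Suppose that $p=p_0$. There is $\delta_0=\delta_0(r,k,l)>0$ such that, for every scheme and every $K<\infty$,*
$$\inf_{\mathcal A}\ \mathbb P\{\|\mathcal A-\hat{\mathcal A}\|\le K\tau_*(\mathcal A)\}\le1-\delta_0.$$

**Proof.** Let $U$ and $V$ be independent Haar orthogonal matrices of orders $l+1$ and $k+1$. In (3.1), take $X=UX_0V^\top$, and let the $E_j$ be the matrices $Ue_ie_{i'}^\top V^\top$ with $(i,i')\in\Omega$. Proposition 3.1 gives $\tau_*(\mathcal A_\theta)\to0$ almost surely.

The vectors $u=U^\top u_0$ and $v=V^\top v_0$ are independent and uniform. The sketch is determined by $O$ and $(U,V,\mathcal B,\mathcal C)$, and this quadruple is independent of $X_0$. Thus $U^\top\hat XV$, with $\hat X$ restricted to the leading block, is a randomized estimate based on $O$. By Proposition 3.3, the average probability of success is at most $1-\gamma+o(1)$ as $\theta\to\infty$. Take $\delta_0=\gamma$. ∎

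## 4 Recovery Below the Threshold

In this section $p<p_0$, and the test tensors are Gaussian random tensors.

The difficulty is that a combination of slices may look like a matrix of rank $r$ in the sketch without being one. For example, let $r=1$, $m=l+1$ and $n=k+1$. Let $k+l+1$ slices span the matrices supported on the first row and column. If $u,v\ne0$, $Cu=0$ and $v^\top B=0$, then $e_1e_1^\top+ue_1^\top+e_1v^\top$ belongs to this span and almost surely has rank two. Yet it has the same sketch as $(e_1+u)(e_1+v)^\top$. We exclude such combinations by a test on derivatives.

Until the last part of the proof of Theorem 4.4, constants may depend on all the dimensions and on $\delta$, but never on $\mathcal A$.

### 4.1 A Leave-One-Out Test

Put $a=k-r$ and $b=l-r$. Let $G$ consist of the last $a$ columns of $B$, and $H$ of the last $b$ rows of $C$. Let $g$ be the last column of $G$, and $h^\top$ the last row of $H$. Deleting them gives $G_-$ and $H_-$. We say that a complex linear space $\mathbb S$ of $m\times n$ matrices *passes the test at level $\kappa$* if at least one of the following holds:
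$$\|Sg\|\le\kappa(\|SG_-\|+\|HS\|)\quad\text{for all }S\in\mathbb S, \tag{4.1}$$
$$\|h^\top S\|\le\kappa(\|SG\|+\|H_-S\|)\quad\text{for all }S\in\mathbb S. \tag{4.2}$$

**Proposition 4.1.** *For each $\delta>0$ there is $\kappa$ such that every fixed space of complex dimension at most $p_0-2$ passes the test with probability at least $1-\delta$.*

**Proof.** Fix a dimension $1\le d\le p_0-2$, and consider the maps
$$S\mapsto(SG_-,HS),\qquad S\mapsto(SG,H_-S).$$
Consider the $d$-dimensional spaces on which both maps fail to be injective for all complex $G$ and $H$. They form a closed subvariety of the Grassmannian. It is invariant under $S\mapsto PSQ^\top$ for invertible $P$ and $Q$.

Suppose that this subvariety is nonempty. By (F4), it contains a space fixed by all invertible upper triangular $P$ and $Q$. Invariance under diagonal matrices shows that this space is spanned by matrix units. Triangular invariance shows that the set of their cells $(i,j)$ is closed under decreasing $i$ or $j$.

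Take $G=(e_1,\dots,e_a)$ and $H=(e_1,\dots,e_b)^\top$. Since the first map has a kernel, the set of cells contains $(b+1,a)$. Since the second has a kernel, it contains $(b,a+1)$. Hence
$$d\ge(a+1)(b+1)-1=p_0-1,$$
a contradiction.

So on each $d$-dimensional space, one of the maps is injective for some complex $(G,H)$. A maximal minor of that map is a nonzero polynomial in $(G,H)$, and it is almost surely nonzero at real Gaussian matrices. Let $\xi_{\mathbb S}$ be the larger of the least singular values of the two maps on $\mathbb S$. It is continuous in $\mathbb S$ and almost surely positive. The test is passed when $\kappa\,\xi_{\mathbb S}\ge\|g\|+\|h\|$. Now apply (2.2) on the Grassmannian. ∎

### 4.2 Certifying a Residual

For $0\le\rho\le r$, let $B_\rho$ be the first $\rho$ columns of $B$, and $C_\rho$ the first $\rho$ rows of $C$. Where the inverse exists, define
$$N_\rho(\mu)=A(\mu)B_\rho\,(C_\rho A(\mu)B_\rho)^{-1}C_\rho A(\mu),\qquad D_\rho(\mu)=A(\mu)-N_\rho(\mu),$$
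with $N_0=0$. The map $D_\rho$ is rational and homogeneous of degree one in $\mu\in\mathbb C^p$. It does not depend on $G$ or $H$.

**Proposition 4.2.** *For each $\delta>0$ there is $K$ such that the following holds. Fix $\mu$, and let $\rho=\min\{r,\mathrm{rank}\,A(\mu)\}$. Then $D_\rho(\mu)$ is almost surely defined, and $\|D_\rho(\mu)\|\le K\tau_{r+1}(A(\mu))$ with probability at least $1-\delta$.*

**Proof.** The case $\rho=0$ is trivial. Otherwise, put $X=A(\mu)$ and $q=\det(C_\rho XB_\rho)$. Let $w$ be the norm of the vector of $\rho\times\rho$ minors of $X$, so that $w\ge\sigma_1\cdots\sigma_\rho>0$.

By the Cauchy–Binet formula, $q/w$ belongs to a fixed compact set of nonzero polynomials in $(B_\rho,C_\rho)$. By (2.2), $w/|q|$ is bounded in probability, uniformly in $X$. The Schur complement formula gives
$$|q\,D_\rho(\mu)_{ij}|=\left|\det\left(\begin{pmatrix}C_\rho\\e_i^\top\end{pmatrix}X\,(B_\rho\ \ e_j)\right)\right|\le\sigma_1\cdots\sigma_{\rho+1}\|B_\rho\|^\rho\|C_\rho\|^\rho.$$
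Since $\sigma_{\rho+1}\le\tau_{r+1}(X)$, the claim follows. ∎

For a unit vector $\mu$ in the domain of $D_\rho$, define
$$\mathbb S_\rho(\mu)=\{dD_\rho(\mu)[\nu]:\mu^H\nu=0\},\qquad e_\rho(\mu)=\|D_\rho(\mu)G\|+\|HD_\rho(\mu)\|.$$
Call $(\mu,\rho)$ *admissible* if $\mathbb S_\rho(\mu)$ passes the test at level $\kappa$. The sketch determines the functions $N_\rho$, $D_\rho G$ and $HD_\rho$, and hence their derivatives. It therefore determines admissibility and $e_\rho$.

The next proposition holds for all $\mu$ simultaneously.

**Proposition 4.3.** *For all $\kappa,\delta>0$ there is $K$ such that the following holds for each $\mathcal A$ and each $\varepsilon>0$. With probability at least $1-\delta$, every admissible pair with $e_\rho(\mu)\le\varepsilon$ satisfies $\|D_\rho(\mu)\|\le K\varepsilon$.*

**Proof.** Fix $\rho$, a column index $j$ and a number $L>0$. Condition on all entries of $B$ and $C$ except the entry $s=g_j$. Let $I$ be the set of $s\in\mathbb R$ for which some unit vector $\mu$ in the domain of $D_\rho$ satisfies
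$$\mathbb S_\rho(\mu)\text{ obeys (4.1)},\qquad e_\rho(\mu)\le\varepsilon,\qquad\|D_\rho(\mu)e_j\|>L\varepsilon.$$
These conditions are semialgebraic jointly in $\mathcal A,B,C,\varepsilon,\kappa,L$ and the real and imaginary parts of $\mu$. By (F5), choose such a $\mu$ as a semialgebraic function of all the other variables. Write it as $\mu(s)$, and put $D=D_\rho(\mu(s))$ and
$$\Phi(s)=(\varepsilon\mu(s),\ DG_-,\ HD,\ Dg),\qquad s\in I.$$
Every real coordinate of $\Phi$ lies in $[-\varepsilon,\varepsilon]$. By the uniform monotonicity in (F5),
$$\int_I\|\dot\Phi\|\,ds\le N'\varepsilon, \tag{4.3}$$
where $N'$ depends only on the dimensions.

At a point of differentiability, write $\dot\mu=\zeta\mu+\nu$ with $\mu^H\nu=0$. Then $\varepsilon|\zeta|\le\|\dot\Phi\|$. By homogeneity, $\dot D=\zeta D+S$ with $S\in\mathbb S_\rho(\mu)$. Since $G_-$ and $H$ do not depend on $s$,
$$\|SG_-\|\le2\|\dot\Phi\|,\qquad\|HS\|\le2\|\dot\Phi\|.$$
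Thus (4.1) gives $\|Sg\|\le4\kappa\|\dot\Phi\|$. On the other hand, $\dot g=e_j$, so
$$\frac d{ds}(Dg)=\zeta Dg+Sg+De_j.$$
It follows that $L\varepsilon<\|De_j\|\le(2+4\kappa)\|\dot\Phi\|$.

By (4.3), the length of $I$ is at most $(2+4\kappa)N'/L$. The standard normal density is less than one, so this also bounds $\mathbb P\{g_j\in I\}$. The same argument, with an entry of $h$ in place of $g_j$, bounds the rows of $D$ when (4.2) holds. Take a union bound over $\rho$, the columns and the rows, and choose $L$ large. ∎

### 4.3 The Reconstruction

**Algorithm 1 (Reconstruction by certified residuals).**

**Input:** the test matrices, the sketch and a level $\kappa$.

1. Consider all unitary $M$, with rows $\mu_j^\top$, and all $\rho_1,\dots,\rho_p$ such that every $(\mu_j,\rho_j)$ is admissible.
2. For each such choice, form the pair
$$(e,\mathcal Z)=\Big(\max_je_{\rho_j}(\mu_j),\ \mathrm{syn}_M\big(N_{\rho_1}(\mu_1),\dots,N_{\rho_p}(\mu_p)\big)\Big).$$
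3. In the closure of the set of these pairs, select one with the least $e$, and return its tensor. If there is none, return zero.

By (F5), the selection can be made semialgebraic, and hence measurable.

**Theorem 4.4.** *Suppose that $p<p_0$ and $0<\delta<1$. There is $K=K(r,k,l,\delta)$ such that, for all $m>l$ and $n>k$, some Gaussian scheme satisfies*
$$\mathbb P\{\|\mathcal A-\hat{\mathcal A}\|\le K\tau_*(\mathcal A)\}\ge1-\delta\qquad\text{for every }\mathcal A\in\mathbb R^{m\times n\times p}.$$

**Proof.** We first allow $K$ to depend on $m$ and $n$. Fix $\tau>\tau_*(\mathcal A)$. Take an optimal transform with rows $\mu_j^\top$, and put $\rho_j=\min\{r,\mathrm{rank}\,A(\mu_j)\}$. The spaces $\mathbb S_{\rho_j}(\mu_j)$ are independent of $(G,H)$ and have dimension at most $p-1\le p_0-2$. By Propositions 4.1 and 4.2, we can choose $\kappa$ and $K_1$ so that, with probability at least $1-\delta/2$, Algorithm 1 has a pair with $e\le K_1\tau$.

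By Proposition 4.3 and (2.1), with probability at least $1-\delta/2$, all pairs with $e\le2K_1\tau$ satisfy $\|\mathcal A-\mathcal Z\|\le K\tau$. On both events, the minimum in Step 3 exists by compactness, and the output obeys this bound. Neither the algorithm nor the constants depend on $\tau$, so we may let $\tau\downarrow\tau_*(\mathcal A)$.

We now remove the dependence on $m$ and $n$. Take the scheme just obtained for size $(l+1)\times(k+1)\times p$, with failure probability $\delta/200$. Let $B'$ and $C'$ be its test matrices, and let $x\in\mathbb R^m$ and $y\in\mathbb R^n$ be Gaussian. All of these are drawn independently. Define $\mathcal T$ by
$$T^{(i)}=\begin{pmatrix}C\\x^\top\end{pmatrix}A^{(i)}\,(B\ \ y).$$
The sketch of $\mathcal A$, together with $x$ and $y$, determines all tubes of $\mathcal T$ except $x^\top\mathcal Ay:=(x^\top A^{(i)}y)_{i=1}^p$.

Choose orthogonal matrices $U$ and $V$, depending only on $C'$ and $B'$, such that the last column of $C'U$ and the last row of $VB'$ vanish. By Gaussian rotation invariance, the tensor with slices $UT^{(i)}V$ is independent of $(B',C')$. Its sketch by $B'$ and $C'$ does not involve the missing tube. So the small scheme yields an estimate $\hat z$ of $x^\top\mathcal Ay$.

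Using an optimal transform and optimal approximations for $\mathcal A$, we get
$$\mathbb E\tau_*^2(\mathcal T)\le(k+1)(l+1)\tau_*^2(\mathcal A).$$
Hence $\|x^\top\mathcal Ay-\hat z\|\le K_2\tau_*(\mathcal A)$ with probability at least $1-\delta/100$. Since $p<p_0$, the constant $K_2$ can be chosen to depend only on $r,k,l,\delta$.

For a tensor $\mathcal Z$, let $q(\mathcal Z)$ be the least number such that
$$\mathbb P\{\|x^\top\mathcal Zy-\hat z\|\le q(\mathcal Z)\mid B,C\}\ge0.99.$$
The test matrices and the sketch determine the function $q$. By Markov's inequality, $q(\mathcal A)\le K_2\tau_*(\mathcal A)$ with probability at least $1-\delta$.

We have $\mathbb E\|x^\top\mathcal Zy\|^2=\|\mathcal Z\|^2$ and $\mathbb E\|x^\top\mathcal Zy\|^4\le9\|\mathcal Z\|^4$. By the Paley–Zygmund inequality, $\|x^\top\mathcal Zy\|\ge\|\mathcal Z\|/2$ with probability at least $1/16>0.02$. Applying this to a difference gives
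$$\|\mathcal Z-\mathcal Z'\|\le2q(\mathcal Z)+2q(\mathcal Z').$$
Thus $q$ has bounded sublevel sets. They are closed by Fatou's lemma. Let $\hat{\mathcal A}$ be a measurably chosen minimizer of $q$. Then $\|\mathcal A-\hat{\mathcal A}\|\le4q(\mathcal A)$, and $K=4K_2$ works. ∎

## 5 A Lower Bound for the Expected Error

**Definition 5.0 (Best Factor).** Let $\Gamma(r,k,l,p)$ be the infimum of the numbers $\gamma$ with the following property. For all $m>l$ and $n>k$, some scheme satisfies $\mathbb E\|\mathcal A-\hat{\mathcal A}\|^2\le\gamma\tau_*^2(\mathcal A)$ for every $\mathcal A\in\mathbb R^{m\times n\times p}$.

By Section 3 and Markov's inequality, $\Gamma=\infty$ when $p\ge p_0$. We now show that the unknown transform also has a cost far below the threshold.

A scheme can reduce its error by learning part of the tail. Our example must therefore make the tail hide more than it reveals. Fix positive integers $d_1,d_2$ and numbers $x,\lambda>0$. Split the rows into groups of sizes $m_1=d_1$ and $m_2=m-d_1$, and the columns into groups of sizes $n_1=d_2$ and $n_2=n-d_2$. Let $X_0=(X_{ij})_{i,j=1}^2$ have independent centered normal entries, with variance $s_{ij}$ in block $X_{ij}$, where
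$$s_{11}=\lambda,\qquad s_{12}=\frac x{ln},\qquad s_{21}=\frac x{km},\qquad s_{22}=\frac1{mn}.$$
Put $\alpha=d_1/l$ and $\beta=d_2/k$.

**Proposition 5.1.** *Let $P$ and $Q$ be uniformly distributed orthogonal projectors of ranks $m-l$ and $n-k$, independent of each other and of $X_0$. The least mean squared error in estimating $X_0$ from $(P,Q,X_0-PX_0Q)$ is at least*
$$1+(\alpha+\beta)\frac x{1+x}+\alpha\beta\frac x{2+x}-o(1), \tag{5.1}$$
*as first $\lambda\to\infty$ and then $m,n\to\infty$.*

**Proof.** On the space of matrices, let $\Pi$ be the projector $X\mapsto PXQ$, and let $\Pi_{ij}$ be the projector onto block $(i,j)$. The covariance of $X_0$ is $\Sigma=\sum s_{ij}\Pi_{ij}$. Its conditional covariance is $T^\dagger$, where $T=\Pi\Sigma^{-1}\Pi$. The least error is therefore $\mathbb E\,\mathrm{tr}\,T^\dagger$.

For symmetric $W$, expanding $\|(T^\dagger)^{1/2}-T^{1/2}W\|^2\ge0$ gives
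$$\mathrm{tr}\,T^\dagger\ge2\,\mathrm{tr}(\Pi W)-\mathrm{tr}(WTW).$$
Take $W=\sum w_{ij}\Pi_{ij}$, take expectations, and optimize the four numbers $w_{ij}$. We obtain
$$\mathbb E\,\mathrm{tr}\,T^\dagger\ge\Big(1-\frac lm\Big)^2\Big(1-\frac kn\Big)^2\sum_{i,j}\frac{(m_in_j)^2}{t_{ij}}, \tag{5.2}$$
where
$$t_{ij}=\mathbb E\,\mathrm{tr}(\Pi_{ij}T)=\sum_{i',j'}\frac{\mathbb E\|P_{ii'}\|^2\ \mathbb E\|Q_{jj'}\|^2}{s_{i'j'}}.$$

We have $\|P_{ii}\|^2\le m_i$ and $\mathbb E\|P_{12}\|^2\le\mathbb E\,\mathrm{tr}(I-P)_{11}=d_1l/m$. Likewise, $\|Q_{jj}\|^2\le n_j$ and $\mathbb E\|Q_{12}\|^2\le d_2k/n$. In the stated limit, up to factors $1+o(1)$, this gives
$$t_{11}\le d_1d_2kl\,\frac{2+x}x,\qquad t_{12}\le d_1ln^2\,\frac{1+x}x,\qquad t_{21}\le d_2km^2\,\frac{1+x}x,\qquad t_{22}\le m^2n^2.$$
Substitution in (5.2) proves (5.1). ∎

**Theorem 5.2.** *Let $\xi=\min\{1,\sqrt{(p-1)/(kl)}\}$. Then*
$$\Gamma(r,k,l,p)\ge\max\left\{\Big(1+\frac rk\Big)\Big(1+\frac rl\Big),\ 1+\frac{\xi^3}{1200}\right\}.$$

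**Proof.** In (3.1), take $X=UX_0V^\top$, where $U$ and $V$ are independent Haar orthogonal matrices of orders $m$ and $n$. The $E_j$ will depend only on $U$ and $V$.

Choose subspaces of $\ker\bar C$ and $\ker\bar B^\top$ of dimensions $m-l$ and $n-k$. Let $P$ and $Q$ project onto their images under $U^\top$ and $V^\top$. Given $U,V,\mathcal B,\mathcal C$, the sketch is a function of $X_0-PX_0Q$. Hence (5.1) bounds the average error of every scheme from below, uniformly in $\theta$. We compare this with $\mathbb E\tau_*^2(\mathcal A_\theta)$, letting $\theta\to\infty$ before the other limits. The bound $\tau_*(\mathcal A_\theta)\le\|X_0\|$ allows us to take expectations in Proposition 3.1.

First take $d_1=d_2=r$ and all $E_j=0$. We have
$$\tau_{r+1}^2(X_0)\le\min\big\{\|X_{22}-X_{21}X_{11}^{-1}X_{12}\|^2,\ \|X_{12}\|^2+\|X_{21}\|^2+\|X_{22}\|^2\big\}.$$
By dominated convergence, $\limsup_{\lambda\to\infty}\mathbb E\tau_{r+1}^2(X_0)\le\mathbb E\|X_{22}\|^2\le1$. Letting $x\to\infty$ last in (5.1) gives $\Gamma\ge(1+\alpha)(1+\beta)$. This is the first bound.

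If $\xi\min\{k,l\}<1$, the first bound implies the second. Otherwise, take $d_1=\lfloor\xi l\rfloor$ and $d_2=\lfloor\xi k\rfloor$. Then $d_1d_2\le p-1$ and $\xi/2\le\alpha,\beta\le\xi$. Let the nonzero $E_j$ be the matrices $Ue_ie_{i'}^\top V^\top$ with $i\le d_1$ and $i'\le d_2$. They can cancel $X_{11}$, so
$$\limsup_{\theta\to\infty}\mathbb E\tau_*^2(\mathcal A_\theta)\le1+(\alpha+\beta)x.$$
With $x=\xi/48$, formula (5.1) gives
$$\Gamma-1\ge\frac{\alpha\beta x/3-(\alpha+\beta)x^2}{1+(\alpha+\beta)x}\ge\frac{\xi^3/576-\xi^3/1152}{25/24}=\frac{\xi^3}{1200}.\qquad∎$$

## 6 An Upper Bound for the Expected Error

We finally show that $\Gamma\to1$ when $\eta=r/k+r/l+p/(kl)\to0$. The scheme chooses a transform by minimizing the tail energy of part of the sketch. To analyze this choice, we must control all combinations of slices at once, without losing factors that depend on $m$ or $n$.

For a real $m\times n$ matrix $X$, let $P_X$ be the orthogonal projector onto its graph $\{(z,Xz)\}\subset\mathbb R^{n+m}$. Let $J_X$ consist of the first $n$ columns of $I-P_X$. Then
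$$J_X^\top J_X=X^\top X(I+X^\top X)^{-1}\preceq X^\top X,\qquad\|J_X\|_2\le1. \tag{6.1}$$
For a positive integer $t$, put
$$\mathbb J=\{J_X:X=A(\mu),\ \mu\in\mathbb R^p,\ \|J_X\|^2=t\}.$$

**Proposition 6.1.** *For $0<\delta\le1/2$, the set $\mathbb J$ contains a $\delta\sqrt t$-net $\mathbb J_\delta$ with at most $\delta^{-c(p+t)}$ elements.*

**Proof.** It suffices to bound the size $N\ge2$ of a $\delta\sqrt t$-separated subset. Let $\psi_X$ be the vector of all square minors of $X$, including the empty minor $1$, normalized to length one. By the Cauchy–Binet formula,
$$\langle\psi_X,\psi_Y\rangle^2=\frac{\det(I+X^\top Y)^2}{\det(I+X^\top X)\det(I+Y^\top Y)}=\prod_i\cos^2\vartheta_i,$$
where the $\vartheta_i$ are the principal angles between the two graphs. We have
$$2\sum_i\sin^2\vartheta_i=\|P_X-P_Y\|^2\ge\|J_X-J_Y\|^2.$$
So distinct members of the separated set satisfy $\langle\psi_X,\psi_Y\rangle^2\le e^{-\delta^2t/2}$.

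Let $s=\lceil2\log N/(\delta^2t)\rceil$. Let $R$ be the average of the $N$ projectors onto the unit vectors $\psi_X^{\otimes s}$. Then $\mathrm{tr}\,R^2\le2/N$.

Regard the squared coordinates of $\psi_X$ as probabilities. The order of the minor then has generating function $\prod_i(1+z\sigma_i^2)/(1+\sigma_i^2)$, and its mean is $\sum_i\sigma_i^2/(1+\sigma_i^2)=t$. By Markov's inequality, the coordinates of $\psi_X^{\otimes s}$ of total order at most $2st$ carry at least half of its squared norm.

Up to a common factor, these coordinates are polynomials of degree at most $2st$ in $\mu$. The truncated vectors therefore span a space of dimension at most $\binom{p+2st}p$. Its projector $\Pi$ satisfies $\mathrm{tr}(\Pi R)\ge1/2$. By the Cauchy–Schwarz inequality, $N\le8\binom{p+2st}p$. Consequently,
$$\log N\le\log8+p+p\log\Big(1+\frac{2t}p+\frac{4\log N}{\delta^2p}\Big)\le\log8+p+2t+p\log\frac8{\delta^2}+\frac12\log N.$$
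The last step uses $\log(1+x+y)\le x+\log(8/\delta^2)+\delta^2y/8$ for $x,y\ge0$. The claim follows. ∎

**Proposition 6.2.** *Let $\rho,t,k_1$ be positive integers with $t\le k_1$. Suppose that $\omega=\rho/t+p/(k_1t)$ is at most a sufficiently small absolute constant. Let $G\in\mathbb R^{n\times k_1}$ be Gaussian, and put $Z=\inf_{J\in\mathbb J}\tau_{\rho+1}(JG)$. Then*
$$\mathbb P\Big\{Z\le\big(1-c\sqrt{\omega\log(1/\omega)}\big)\sqrt{k_1t}\Big\}\le2e^{-k_1},\qquad\mathbb EZ^{-8}\le k_1^c. \tag{6.2}$$
*Moreover, simultaneously for all $\mu\in\mathbb R^p$,*
$$\tau_{t+1}^2(A(\mu))\le tZ^{-2}\,\tau_{\rho+1}^2(A(\mu)G). \tag{6.3}$$

**Proof.** For (6.3), we may assume that $X=A(\mu)$ has rank greater than $t$, and scale it so that $J_X\in\mathbb J$. The numbers $h_i=\sigma_i^2/(1+\sigma_i^2)$ lie in $[0,1]$ and sum to $t$. Hence
$$t=\sum_i\sigma_i^2(1-h_i)\ge\tau_{t+1}^2(X).$$
By (6.1), $\tau_{\rho+1}(XG)\ge Z$. This proves (6.3).

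For (6.2), we may assume that $\mathbb J$ is nonempty. Put $w=\omega k_1t$, so that $w\ge p+k_1\ge p+t$. Fix $\delta\le1/2$, and let $\delta_i=2^{-i}\delta$. Approximating $J\in\mathbb J$ in the nets $\mathbb J_{\delta_i}$, write
$$J=J_0+\sum_{i\ge0}\Delta_i,\qquad J_0\in\mathbb J_\delta,\qquad\|\Delta_i\|\le2\delta_i\sqrt t.$$
There are at most $\delta_i^{-cw}$ possible matrices $\Delta_i$.

Obtain $\Delta_i'$ by removing the $\lfloor\delta_it\rfloor$ largest singular values of $\Delta_i$. Then $\|\Delta_i'\|_2^2\le4\delta_i$, and the removed parts have total rank at most $2\delta t$. By (F3) and a union bound, outside an event of probability $\delta^w$, all these matrices satisfy
$$\|\Delta_i'G\|\le2\delta_i\sqrt{k_1t}+c\sqrt{\delta_iw\log(1/\delta_i)}.$$
Summing over $i$, we find that outside this event
$$Z\ge\min_{J_0\in\mathbb J_\delta}\tau_{\rho'+1}(J_0G)-c\sqrt{k_1t\,\delta\log(1/\delta)},\qquad\rho'=\rho+\lfloor2\delta t\rfloor. \tag{6.4}$$

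First take $\delta=\omega$, so that $\rho'\le3\omega t$. The function $\tau_{\rho'+1}(J_0G)$ is $1$-Lipschitz in $G$, and it is at least $\|J_0G\|-\sqrt{\rho'}\|J_0G\|_2$. By (F3), its mean is at least
$$\sqrt{k_1t}-1-\sqrt{\rho'}\big(\sqrt t+\sqrt{k_1}\big)\ge(1-c\sqrt\omega)\sqrt{k_1t}.$$
Outside an event of probability $\omega^w$, no member of the net falls more than $c\sqrt{w\log(1/\omega)}$ below its mean. Since $\omega^w\le e^{-k_1}$, the first part of (6.2) follows from (6.4).

Next take any $\delta\le k_1^{-c'}$, where $c'$ is a large absolute constant. Note that $k_1\ge t\ge1/\omega$ is large. Now $\rho'=\rho$, the last term of (6.4) is less than $\delta^{1/4}/2$, and $(\rho+1)\delta^{1/2}\le\delta^{1/4}$.

Fix $J_0$ and $\rho$ columns of $G$, and condition on these columns. Projecting $J_0G$ away from the span of its corresponding columns leaves a residual $J'G'$. Here $G'$ is Gaussian with $k_1-\rho$ columns, $\|J'\|_2\le1$ and $\|J'\|^2\ge t-\rho$. Since $1+2\lambda h\ge(1+2\lambda)^h$ for $h\in[0,1]$ and $\lambda>0$,
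$$\mathbb Ee^{-\lambda\|J'G'\|^2}\le(1+2\lambda)^{-(k_1-\rho)(t-\rho)/2}\le(1+2\lambda)^{-k_1t/8}.$$
Take $\lambda=\delta^{-1/4}$. By (F2), Markov's inequality and a union bound over the column sets,
$$\mathbb P\{\tau_{\rho+1}(J_0G)\le\delta^{1/4}\}\le e\,2^{k_1}\delta^{k_1t/32}.$$
A union bound over the net and (6.4) now give, for small $\omega$,
$$\mathbb P\{Z\le\delta^{1/4}/2\}\le\delta^w+e\,2^{k_1}\delta^{(1/32-c\omega)k_1t}\le\delta^3.$$
Integrating this tail proves the second part of (6.2). ∎

Transposing all frontal slices interchanges the roles of $B$ and $C$. We may therefore assume that $k\ge l$. Put
$$k_1=\lfloor k/2\rfloor,\qquad k_2=\lceil\eta^{1/4}l\rceil,\qquad t=\lceil\eta^{1/2}l\rceil.$$
For small $\eta$, we have $t+1<k_2<l-1$ and $k_2\le k_1$. The algorithm uses real $2p\times p$ transforms. They account for all complex unitary transforms, and they let us apply (F1) to real matrices only.

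**Algorithm 2 (T-sketching with a learned transform).**

**Input:** the test matrices, the sketch and the target rank $r$.

1. Let $G$ be the first $k_1$ columns of $B$, and let $B'$ be the next $k_2$ columns.
2. Among the matrices $M\in\mathbb R^{2p\times p}$ with $M^\top M=I$, choose $\hat M$ to minimize $\sum_j\tau_{2r+1}^2(A(\mu_j)G)$. Break ties using only the products $A^{(i)}G$.
3. For each row $\hat\mu_j^\top$ of $\hat M$, compute the approximation $Z_j$ of $A(\hat\mu_j)$ in (F1), using $B'$ and $C$.
4. Return $\hat{\mathcal A}=\mathrm{syn}_{\hat M}(Z_1,\dots,Z_{2p})$.

**Theorem 6.3.** *There are absolute constants $c_0,c>0$ such that, if $\eta\le c_0$, Algorithm 2 satisfies*
$$\mathbb E\|\mathcal A-\hat{\mathcal A}\|^2\le(1+c\eta^{1/5})\,\tau_*^2(\mathcal A)$$
*for every $\mathcal A\in\mathbb R^{m\times n\times p}$. Consequently, along any sequence of parameters with $1\le r<\min\{k,l\}$, we have $\Gamma(r,k,l,p)\to1$ if and only if $\eta\to0$.*

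**Proof.** Stack the real and imaginary parts of an optimal unitary transform to form $M_*\in\mathbb R^{2p\times p}$. Then $M_*^\top M_*=I$. The real and imaginary parts of a complex matrix of rank $r$ have rank at most $2r$. Hence $\tau_{2r+1}(\mathcal A;M_*)\le\tau_*(\mathcal A)$.

Let $R_j$ be the residuals of the best rank-$2r$ approximations of the slices under $M_*$, and put $T=k_1^{-1}\sum_j\|R_jG\|^2$. This is a nonnegative Gaussian quadratic form. Thus $\mathbb ET\le\tau_*^2(\mathcal A)$ and $\mathbb ET^2\le3\tau_*^4(\mathcal A)$.

Apply Proposition 6.2 with $\rho=2r$, for which $\omega\le5\eta^{1/2}$. By (6.3) and the choice of $\hat M$,
$$\tau_{t+1}^2(\mathcal A;\hat M)\le k_1t\,Z^{-2}\,T.$$
By Hölder's inequality, the exceptional event in (6.2) contributes to the expectation at most
$$k_1t\,(\mathbb EZ^{-8})^{1/4}(\mathbb ET^2)^{1/2}(2e^{-k_1})^{1/4}\le\frac c{k_1}\tau_*^2(\mathcal A)\le c\,\omega\,\tau_*^2(\mathcal A).$$
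Therefore
$$\mathbb E\tau_{t+1}^2(\mathcal A;\hat M)\le\big(1+c\sqrt{\omega\log(1/\omega)}\big)\tau_*^2(\mathcal A)\le(1+c\eta^{1/5})\tau_*^2(\mathcal A).$$

The matrix $\hat M$ is independent of $B'$ and $C$. By (2.1) and (F1),
$$\mathbb E\|\mathcal A-\hat{\mathcal A}\|^2\le(1+f(k_2,l))(1+f(t,k_2))\,\mathbb E\tau_{t+1}^2(\mathcal A;\hat M).$$
Since $\eta l\ge1$, both $f(k_2,l)$ and $f(t,k_2)$ are at most $c\eta^{1/4}$. This proves the error bound, and with it the sufficiency of $\eta\to0$. The necessity follows from Theorem 5.2. ∎

## References

[1] N. Alon, "Problems and results in extremal combinatorics I", *Discrete Mathematics* **273** (2003) 31–53.

[2] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco and D. Persson, "Query efficient structured matrix learning", arXiv:2507.19290.

[3] A. Borel, *Linear Algebraic Groups*, 2nd ed., Springer, 1991.

[4] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

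[5] Z. Cheng, G. Yu, X. Cai and L. Qi, "An efficient two-sided sketching method for large-scale tensor decomposition based on transformed domains", arXiv:2404.16580.

[6] K.L. Clarkson and D.P. Woodruff, "Numerical linear algebra in the streaming model", *Proceedings of the 41st ACM Symposium on Theory of Computing* (2009) 205–214.

[7] A. Deshpande, L. Rademacher, S. Vempala and G. Wang, "Matrix approximation and projective clustering via volume sampling", *Theory of Computing* **2** (2006) 225–247.

[8] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[9] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*, Springer, 1995.

[10] E.N. Epperly and R.J. Webber, "Sharp analysis of sketched least squares and randomized low-rank approximation", arXiv:2605.19096.

[11] N. Halko, P.G. Martinsson and J.A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions", *SIAM Review* **53** (2011) 217–288.

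[12] E. Kernfeld, M. Kilmer and S. Aeron, "Tensor-tensor products with invertible linear transforms", *Linear Algebra and Its Applications* **485** (2015) 545–570.

[13] M.E. Kilmer, L. Horesh, H. Avron and E. Newman, "Tensor-tensor algebra for optimal representation and compression of multiway data", *Proceedings of the National Academy of Sciences* **118** (2021) e2015851118.

[14] M.E. Kilmer and C.D. Martin, "Factorization strategies for third-order tensors", *Linear Algebra and Its Applications* **435** (2011) 641–658.

[15] D. Kressner and H.Y. Lam, "Randomized low-rank approximation of parameter-dependent matrices", arXiv:2302.12761.

[16] A. Ma, D. Stöger and Y. Zhu, "Robust recovery of low-rank matrices and low-tubal-rank tensors from noisy sketches", arXiv:2206.00803.

[17] E. Newman and K. Keegan, "Optimal matrix-mimetic tensor algebras via variable projection", arXiv:2406.06942.

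[18] S.E. Otto, "A note on recovering matrices in linear families from generic matrix-vector products", preprint, 2023.

[19] L. Qi and G. Yu, "T-singular values and T-sketching for third order tensors", arXiv:2103.00976.

[20] G. Song, M.K. Ng and X. Zhang, "Robust tensor completion using transformed tensor singular value decomposition", *Numerical Linear Algebra with Applications* **27** (2020) e2299.

[21] J.A. Tropp, A. Yurtsever, M. Udell and V. Cevher, "Practical sketching algorithms for low-rank matrix approximation", *SIAM Journal on Matrix Analysis and Applications* **38** (2017) 1454–1485.

[22] J. Zhang, A.K. Saibaba, M.E. Kilmer and S. Aeron, "A randomized tensor singular value decomposition based on the t-product", *Numerical Linear Algebra with Applications* **25** (2018) e2179.
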